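# Memory–Sample Trade-offs in Online Multimodal Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples an online multimodal dictionary learner loses by discarding past data. The samples are tensors of fixed order $N\ge2$ and side $d$. They follow a Tucker model with a fixed number of orthonormal atoms per mode, symmetric isotropic sub-Gaussian cores, Gaussian noise, and a signal strength $\beta$ between $d^{-2N}$ and a small constant. A batch method recovers the spans of the dictionaries from order $d/\beta^2$ samples. We prove that every one-pass learner with $s\le d^{N-2/3}/\beta$ bits of memory needs

$$\beta^{-2}\max_{1\le k<N}\min\{d^{N-k+1},\,d^{N+k+1}/s\}$$

samples, up to logarithmic factors, even with unlimited computing time. Within this range, the bound is attained up to logarithmic factors for every memory size between $d$ and $d^2$, and at every size $d^{2k}$. In particular, the best learner with memory of the size of per-mode statistics needs about $d^{N-1}$ times as many samples as the batch method.

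*Keywords:* tensor, online dictionary learning, Tucker decomposition, memory lower bound, sample complexity

## 1. Introduction

A multimodal dictionary describes a sequence of tensors with one small matrix of atoms per mode. For tensors of order $N$ and side $d$, it can have $O(d)$ parameters, whereas one sample has $d^N$ entries. This makes it attractive to learn the dictionary online, discarding each sample after use.

Traoré, Berar and Rakotomamonjy [1] proposed such a method, OTL, by extending the matrix algorithm of [2]. It keeps two small matrices of statistics per mode. They give a stationarity result and report an accuracy close to that of a batch decomposition. Their work raises a question about the whole class of methods that do not revisit past data. Can so little memory retain the statistical power of the batch method? If not, how much is lost, and what does more memory buy?

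Existing work on tensor dictionaries does not answer this. Other online algorithms appear in [3, 4], but without lower bounds. The sample complexity bounds of [5, 6] put no constraint on memory. The sketches of [7] approximate a given tensor, which differs from estimating a weak signal from many samples. For vectors ($N=1$), small memory costs only logarithmic factors in samples [8, 9].

The closest results are memory lower bounds for other statistical problems. Dudeja and Hsu [10] bound the product of samples, memory and passes for tensor PCA, where the signal lies in the mean, and for related problems. Dagan and Shamir [11] and Garg et al. [12] bound the same product for correlation detection and sparse PCA. The recent preprint [13] gives one-pass trade-offs for finding a hidden direction in vector data.

Our problem has an additional difficulty. A learner that accumulates the covariance of $k$ modes has a state that depends detectably on the dictionary after $d^{N-k}/\beta^2$ samples. Recovery takes $d$ times longer. A sharp bound therefore cannot come from showing that the state is nearly independent of the dictionary.

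Our contributions, for the model of Section 3, are as follows.

1. We prove an unconditional lower bound for all one-pass learners with at most $d^{N-2/3}/\beta$ bits.
2. In this range, we show that the optimal number of samples with about $d^{2k}$ bits is $\beta^{-2}(d^{N-k+1}+d\varepsilon^{-2})$ at accuracy $\varepsilon\in[d^{-N},1/10]$, up to logarithms. For $k=1$, about $d$ bits already attain it.
3. We introduce a comparison with an auxiliary stream that adapts to its own posterior. This is what lets the proof continue after the state has become informative.

Between the sizes $d^{2k}$ and $d^{2k+2}$, our upper and lower bounds can differ by a factor of up to $d$.

## 2. Notations

We write $[N]=\{1,\dots,N\}$ and $S^c=[N]\setminus S$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The $L^\nu$ norm of a random variable is $\|\cdot\|_\nu$. For a tensor $\mathcal X$, the matricization whose rows are indexed by the modes in $S$ is $X^S$. The factors of a Kronecker product are always placed in the order of their modes.

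A dictionary is a tuple $A=(A^{(1)},\dots,A^{(N)})$ of $d\times J$ matrices with orthonormal columns. We set

$$P_n=A^{(n)}A^{(n)\top},\qquad P_S=\bigotimes_{n\in S}P_n,\qquad V=\bigotimes_{n\in[N]}A^{(n)}.$$

The constants $C,c>0$ may change from line to line. They depend only on $N$, $J$ and the parameter $\sigma$ of Section 4, and $d$ is large in terms of these. The symbol $\widetilde\Theta$ hides powers of $\log d$.

## 3. Multimodal dictionary learning

### 3.1. The Tucker model

The samples are independent copies of

$$\mathcal X=\sqrt\beta\;\mathcal G\times_1A^{(1)}\cdots\times_NA^{(N)}+\mathcal E. \tag{1}$$

The core $\mathcal G$ is random of size $J\times\dots\times J$. The noise $\mathcal E$ is independent of it and has independent standard Gaussian entries. We write $x$ and $g$ for the vectorizations of $\mathcal X$ and $\mathcal G$.

For Gaussian cores, only the projectors $P_n$ are identifiable, so they are our target. A lower bound for them also applies to recovery of the atoms.

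### 3.2. Online learners

An *$s$-bit learner* has a state $M_t\in\{0,1\}^s$, updated by $M_t=F_t(M_{t-1},x_t)$. Its output is a function of $M_T$. All these maps are arbitrary measurable functions and may depend on a free random seed. Only the information carried from one sample to the next is counted.

OTL, run for one epoch with $O(\log d)$ bits per stored number, is such a learner. It has $s=O(d\log d)$ with a fixed number of atoms per mode, and $s=O(d^2\log d)$ with $O(d)$ atoms per mode.

Let $T^*(s,\varepsilon)$ be the least $T$ for which some $s$-bit learner returns, for every $A$, a dictionary with $\max_n\|\widehat P_n-P_n\|\le\varepsilon$ with probability at least $2/3$. The batch complexity is $T^*(\infty,\varepsilon)$.

### 3.3. Algorithm

The upper bounds combine known ideas: the block power method [8, 9] and exhaustive maximization of a Tucker objective, as in [14]. Let $\Pi$ be an orthogonal projector acting on the modes outside $S$. On a fresh run of $T_0$ samples, define

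$$\widehat C_{S,\Pi}=\frac1{T_0}\sum_t\big(X_t^S\,\Pi\,X_t^{S\top}-\operatorname{rank}(\Pi)I\big).$$

**Algorithm 1**, with parameter $k\in[N]$.

1. *Initialization.*
   - If $k=1$, draw uniform orthonormal $d\times J$ matrices $Q_n$. Repeat $Q_n\leftarrow\operatorname{orth}(\widehat C_{\{n\},I}Q_n)$ for $\lceil\log d\rceil$ rounds.
   - If $k\ge2$, choose for each $n$ a set $S\ni n$ of size $k$. Accumulate $\widehat C_{S,I}$ and maximize $\langle\widehat C_{S,I},\widehat P_S\rangle$ over dictionaries. Let $Q_n$ be the mode-$n$ factor of a maximizer.
2. *Refinement.* With $\Pi_n=\bigotimes_{n'\ne n}Q_{n'}Q_{n'}^\top$, return $\operatorname{orth}(\widehat C_{\{n\},\Pi_n}Q_n)$ for each $n$.

Here $\operatorname{orth}$ gives an orthonormal basis of the column span. Each power step accumulates only the $d\times J$ product $\widehat CQ_n$. The algorithm runs in polynomial time for $k=1$. We make no such claim for $k\ge2$.

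## 4. Theoretical results

We use the following assumptions throughout.

- The order $N\ge2$ and the number of atoms $J\ge1$ are fixed.
- The core satisfies $g\overset{\rm law}=-g$, $\mathbb Egg^\top=I$ and $\mathbb Ee^{\langle g,y\rangle}\le e^{\sigma^2|y|^2/2}$ for all $y$, with $\sigma$ fixed. This includes Gaussian cores and normalized Bernoulli–Gaussian cores of fixed density.
- We have $d^{-2N}\le\beta\le\beta_0$, where $\beta_0=\beta_0(N,J,\sigma)\in(0,1)$ is a small constant.

**Theorem 1 (lower bound).** *Let $1\le k\le N-1$ and $1\le s\le d^{N-2/3}/\beta$. Suppose that*

$$T\le\frac{\min\{d^{N-k+1},\ d^{N+k+1}/s\}}{\beta^2(\log d)^{2N+4}}. \tag{2}$$

*Draw the $A^{(n)}$ independently and uniformly. Let an $s$-bit learner read $T$ samples from (1) and output at most $d^N$ unit vectors of $\mathbb R^d$. With probability at least $1-C/\log d$, every output vector $u$ satisfies*

$$\max_n|P_nu|^2\le C\,\frac{\log d}{d}.$$

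The output is thus no better than random guesses, up to a logarithm. This holds even for heavily overcomplete outputs.

**Theorem 2 (upper bounds and batch complexity).** *Let $d^{-N}\le\varepsilon\le1/10$. Put $s_1=Cd\log d$ and $s_k=Cd^{2k}\log d$ for $2\le k\le N$. Then*

$$T^*(s_1,\varepsilon)\le C\beta^{-2}\big(d^N\log^2d+d\varepsilon^{-2}\big),$$

$$T^*(s_k,\varepsilon)\le C\beta^{-2}\big(d^{N-k+1}+d\varepsilon^{-2}\big)\qquad(2\le k\le N).$$

*Moreover, $c\,d/(\beta\varepsilon)^2\le T^*(\infty,\varepsilon)\le C\,d/(\beta\varepsilon)^2$.*

Combining the two theorems gives the trade-off.

**Corollary 3.** *Let $1\le k\le N-1$ and $d^{-N}\le\varepsilon\le1/10$. If $s_k\le s\le d^{2k}(\log d)^{O(1)}$ and $s\le d^{N-2/3}/\beta$, then*

$$T^*(s,\varepsilon)=\widetilde\Theta\!\left(\frac{d^{N-k+1}+d\,\varepsilon^{-2}}{\beta^2}\right).$$

At constant accuracy, and under the same restriction on $s$, this gives the following values up to logarithms.

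| Memory | Comparable statistic | Optimal number of samples |
|---|---|---|
| $d$ to $d^2$ | factors or per-mode covariances | $d^N/\beta^2$ |
| $d^4$ | two-mode covariances | $d^{N-1}/\beta^2$ |
| $d^{2k}$ | $k$-mode covariances | $d^{N-k+1}/\beta^2$ |
| unlimited | all the data | $d/\beta^2$ |

For constant $\beta$, the restriction allows every $k<N/2$, and it allows $s\le d^{4/3}$ when $N=2$. For $\beta\le d^{-N}$, it allows every $k\le N-1$. Since the loss is additive, online and batch complexities agree up to logarithms once $\varepsilon\le d^{-(N-k)/2}$.

**Sketch of the proof of Theorem 1**

*First step (Appendix C).* Call a law on dictionaries regular if its log-density curves little compared with the orthogonal group. For such a law, we split the signal covariance $P_{[N]}$ into a part $\Lambda$ coupling at most $k$ modes and a remainder. The remainder has variance $O(d^{-(N+k+1)})$ in every direction.

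*Second step (Appendix D).* On a short block of samples, an $s$-bit learner barely notices when the remainder is deleted.

*Third step (Appendix E).* We generate an auxiliary stream that uses only $\Lambda$, recomputed before each block from the stream's own posterior. This posterior stays regular, so even an observer who stores the whole auxiliary stream cannot find the dictionary. By the second step, the learner behaves almost identically on the true stream.

Several ingredients are borrowed. The splitting uses Appell polynomials [15] and iterated gradient bounds as in [16]. Curvature bounds for high-temperature Gibbs measures appear in [17]. Removing states of large likelihood is an idea from [18, 19]. Bounding the effect of a short message through concentration follows [10, 20], and summing local comparisons is in the spirit of [21].

## 5. Extensions

### 5.1. Minibatches

Theorem 1 remains true if the learner sees a fixed number $n_0$ of samples at once, as in the minibatch version of OTL. Concatenate these samples and their cores, and replace $V$ and $\Lambda$ in the proof by $I_{n_0}\otimes V$ and $I_{n_0}\otimes\Lambda$. The concatenated core satisfies the same assumptions. The estimates are unchanged, with constants that now depend on $n_0$.

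### 5.2. The reconstruction objective

With orthogonality constraints and no penalties, the population objective of [1] under (1) equals

$$\text{const}-\frac\beta2\prod_{n}\operatorname{tr}(\widehat P_nP_n).$$

The product is $J^N$ at the optimum. Under the conditions of Theorem 1, the learner reaches only $O((\log d/d)^N)$ with high probability. Its excess risk is then asymptotically that of a random dictionary.

## 6. Conclusion

In the noisy Tucker model, small memory has a polynomial cost in samples as soon as there are two modes. We determined this cost, up to logarithms, at the memory sizes of per-mode and $k$-mode statistics, subject to $s\le d^{N-2/3}/\beta$. The exact trade-off between these sizes remains open. Our lower bound also does not cover multiple passes, a growing number of atoms, strong signals, or cores with nonzero mean.

## Appendix A. Complexity analysis: proof of Theorem 2

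**Concentration.** Isotropy of the core gives $\mathbb E\widehat C_{S,\Pi}=\kappa P_S$, where $\kappa=\beta\operatorname{tr}(\Pi P_{S^c})$. Let $m=\operatorname{rank}\Pi$. For fixed unit vectors $u,u'$, with probability at least $1-2e^{-h}$,

$$|u^\top(\widehat C_{S,\Pi}-\kappa P_S)u'|\le C\big(\sqrt{mh/T_0}+h/T_0\big). \tag{A.1}$$

Indeed, choose an orthonormal basis $(z_j)$ of the range of $\Pi$ in which all but at most $J^N$ vectors are annihilated by $P_{S^c}$. Each sample contributes $\sum_j(u^\top X^Sz_j)(u'^\top X^Sz_j)$. After grouping the exceptional terms, this is a sum of at most $m$ independent variables of bounded sub-exponential norm. Bernstein's inequality gives (A.1).

**One power step.** Let $S=\{n\}$, $\kappa\ge c\beta$, $\alpha\le1$ and $T_0=Cmd/(\alpha\beta)^2$. Write $\widehat CQ_n=\kappa P_nQ_n+\Xi$. Apply (A.1) on a net, and separately to the $J^2$ entries of $A^{(n)\top}\Xi$. With probability at least $1-C/d^2$,

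$$\|\Xi\|\le\alpha\kappa,\qquad\|A^{(n)\top}\Xi\|\le\alpha\kappa\sqrt{\log d/d}.$$

Let $\vartheta$ and $\vartheta'$ be the largest principal angles to the true span before and after the step. If $\cos\vartheta\ge2\alpha\sqrt{\log d/d}$, then

$$\tan\vartheta'\le\frac{\|\Xi\|}{\kappa\cos\vartheta-\|A^{(n)\top}\Xi\|}\le\frac{2\alpha}{\cos\vartheta}\le2\alpha(1+\tan\vartheta). \tag{A.2}$$

**Initialization for $k=1$.** For a small constant $c_1\le1$, a uniform start has $\cos\vartheta\ge c_1/\sqrt d$ in all modes with probability at least $0.9$. Take $\alpha=c_1/(100\sqrt{\log d})$ and $m=d^{N-1}$. By (A.2), $\tan\vartheta'\le\max(1,\tan\vartheta)/25$. The condition for (A.2) therefore persists, and the last round has $\cos\vartheta\ge1/2$. The total cost is $Cd^N\log^2d/\beta^2$ samples.

**Initialization for $k\ge2$.** Take $T_0=Cd^{N-k+1}/\beta^2$. Apply (A.1) on a product of nets of unit spheres, of total size $e^{Cd}$. With probability $1-o(1)$, we get $|\langle\widehat C-\mathbb E\widehat C,\widehat P_S\rangle|\le\beta/8$ for all dictionaries. A maximizer then satisfies

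$$J^{N-k}\prod_{n\in S}\operatorname{tr}(\widehat P_nP_n)\ge J^N-\tfrac14.$$

Each trace is at most $J$, so each is at least $J-1/4$. Again $\cos\vartheta\ge1/2$.

**Refinement.** Now $m=J^{N-1}$ and $\kappa\ge4^{-N}\beta$. With $\alpha=\varepsilon/4$, (A.2) gives $\|\widehat P_n-P_n\|=\sin\vartheta'\le\varepsilon$ after $Cd/(\beta\varepsilon)^2$ further samples.

**Precision.** The number of samples is polynomial in $d$, and with probability $1-o(1)$ all accumulators stay polynomially bounded. Round them after each update to multiples of $d^{-C}$. The total rounding error is absorbed in the bounds above. Each $Q_n$ is a function of the seed or of the preceding accumulator, so $O(\log d)$ bits per entry suffice. This proves the upper bounds, and $k=N$ gives the batch upper bound.

**Batch lower bound.** Let $\gamma$ denote standard Gaussian measure. A sample has density $\varphi(V^\top x)$ with respect to $\gamma$, where

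$$\varphi(y)=\mathbb E\exp\big(\sqrt\beta\langle g,y\rangle-\beta|g|^2/2\big).$$

By symmetry and Jensen's inequality, $\varphi\ge e^{-\beta J^N/2}\ge1/2$. Its expansion in Hermite tensors is

$$\varphi(V^\top x)=\sum_{j\text{ even}}\frac{\beta^{j/2}}{j!}\big\langle\mathbb E(Vg)^{\otimes j},\mathrm{He}_j(x)\big\rangle. \tag{A.3}$$

Since $\mathbb E|g|^j\le(Cj)^{j/2}$, the $\chi^2$ divergence between the laws for $V$ and $V'$ is at most

$$2\sum_{j\ge2}\frac{\beta^j}{j!}\,j^2\|V-V'\|^2(\mathbb E|g|^j)^2\le C\beta^2\|V-V'\|^2.$$

Start from $A^{(1)}=(e_1,\dots,e_J)$ and replace $e_1$ by $\cos(5\varepsilon)e_1+\sin(5\varepsilon)z$. Let $z$ range over a $1/2$-separated set of $e^{cd}$ unit vectors orthogonal to $e_1,\dots,e_J$. The resulting projectors are at distance at least $\sin(10\varepsilon)/4>2\varepsilon$, and the pairwise Kullback–Leibler divergences are at most $C\beta^2\varepsilon^2$. Fano's inequality gives $T\ge cd/(\beta\varepsilon)^2$. ∎

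## Appendix B. Supplemental notations

The remaining appendices prove Theorem 1. We condition on the seed, so the learner is deterministic. Set

$$p=\lceil100N\log d\rceil,\qquad\eta=d^{-20N},\qquad\rho=\beta^2d^{-(N-k)},\qquad\lambda=\beta^2d^{-(N+k+1)}.$$

The hypotheses give

$$\rho\le\frac1d,\qquad T\rho\le\frac d{(\log d)^{2N+4}},\qquad Ts\lambda\le\frac1{(\log d)^{2N+4}}. \tag{B.1}$$

They also give $T\le d^{5N}$, $Te^{-p/2}\le\eta$ and $\eta^2\le\lambda$.

Regard $A^{(n)}$ as the first $J$ columns of $O_n\in SO(d)$, and give $SO(d)^N$ the product Frobenius metric.

**Definition.** A probability measure $\pi$ on $SO(d)^N$ is *regular* if its Haar density is $e^U$, where $U$ is a smooth function of $(P_1,\dots,P_N)$ whose second derivative along every unit-speed geodesic is at most $d/8$.

## Appendix C. Useful properties

In this appendix, $\pi$ is regular, and moments of functions of $A$ are taken under $\pi$. Theorem I, stated at the end of the paper, gives

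$$\|f-\mathbb E_\pi f\|_\nu\le C\sqrt{\nu/d}\,\big\||\nabla f|\big\|_\nu\qquad(\nu\ge2). \tag{C.1}$$

The same inequality holds for the conditional law of $O_n$ given the other factors.

**Property 1.** *Let $\nu\ge2$. If the random matrix $B$ is a function of the factors other than $O_n$, then*

$$\big\|\|A^{(n)\top}B\|_F\big\|_\nu\le C\sqrt{\nu/d}\,\big\|\|B\|_F\big\|_\nu.$$

*Consequently, $\big\||(P_S\otimes I)z|\big\|_\nu\le C(\nu/d)^{|S|/2}|z|$ for every fixed $z$. The matrix $\bar P_S=\mathbb E_\pi P_S$ satisfies $\|\bar P_S\|\le Cd^{-|S|}$ and $\|\bar P_S\|_F^2\le Cd^{-|S|}$.*

*Proof.* Condition on the other factors. The law of $A^{(n)}$ is invariant under a change of sign, because $U$ depends only on the projectors. Each entry of $A^{(n)\top}B$ is therefore centered. Its Lipschitz constant is at most the norm of the corresponding column of $B$. Apply (C.1) to each entry, sum the squares by Minkowski's inequality in $L^{\nu/2}$, and remove the conditioning.

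Applying this bound once for each mode in $S$ gives the second claim. Its case $\nu=2$ bounds $\|\bar P_S\|$, and hence $\|\bar P_S\|_F$. ∎

**Property 2 (splitting).** *There are deterministic symmetric matrices $K_S$, determined by $\pi$, with $\|K_S\|\le Cd^{-(N-|S|)}$, such that*

$$\Lambda(A)=\sum_{|S|\le k}P_S\otimes K_S$$

*satisfies, for every fixed matrix $B$,*

$$\|\langle B,P_{[N]}-\Lambda\rangle\|_p\le Cp^Nd^{-(N+k+1)/2}\|B\|_F. \tag{C.2}$$

*Proof.* Define matrices $W_S$ recursively by $W_\emptyset=1$ and

$$P_S=\sum_{S'\subseteq S}W_{S'}\otimes\bar P_{S\setminus S'}. \tag{C.3}$$

Three facts follow by induction on $|S|$.

(i) For $S\ne\emptyset$, we have $\mathbb E_\pi W_S=0$. To see this, take expectations in (C.3).

(ii) The matrix $W_S$ is a signed sum of boundedly many terms $P_{S_0}\otimes\bar P_{S_1}\otimes\dots\otimes\bar P_{S_j}$, where the sets $S_i$ partition $S$ and $S_0$ may be empty.

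(iii) For $n\in S$, the difference $W_S-P_n\otimes W_{S\setminus\{n\}}$ does not involve $P_n$. To see this, compare the part of (C.3) that is linear in $P_n$ with the identity (C.3) for $S\setminus\{n\}$.

We next show by induction that

$$\|\langle B,W_S\rangle\|_p\le C(p/d)^{|S|}\|B\|_F. \tag{C.4}$$

The empty set is trivial. By (iii), $f=\langle B,W_S\rangle$ depends on $P_n$ only through $\langle B_n,P_n\rangle$, where $(B_n)_{ij}=\langle B^{ij},W_{S\setminus\{n\}}\rangle$ and the $B^{ij}$ are the mode-$n$ blocks of $B$. The induction hypothesis and Minkowski's inequality give

$$\big\|\|B_n\|_F\big\|_p\le C(p/d)^{|S|-1}\|B\|_F.$$

The gradient of $f$ in $O_n$ has norm at most $\|(B_n+B_n^\top)A^{(n)}\|_F$, and $B_n$ does not involve $O_n$. Property 1 gains one factor $\sqrt{p/d}$. Inequality (C.1), together with (i), gains another. This proves (C.4).

Finally, set $\Lambda=\sum_{|S|\le k}W_S\otimes\bar P_{S^c}$. Its stated form follows from (ii) and Property 1. By (C.3), $P_{[N]}-\Lambda$ is the same sum taken over $|S|>k$. Contracting $B$ with $\bar P_{S^c}$ gives a matrix of Frobenius norm at most $Cd^{-(N-|S|)/2}\|B\|_F$. By (C.4), the term indexed by $S$ contributes at most $Cp^Nd^{-(N+|S|)/2}\|B\|_F$, which proves (C.2). ∎

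The bounds on $K_S$ imply $\beta\|\Lambda\|_F\le C\sqrt\rho$ for every $A$. We can therefore define the *reference density* $q_A$ as the density of $\mathcal N(0,(I-\beta\Lambda)^{-1})$ with respect to $\gamma$. Explicitly, $\log q_A=\phi_A+\omega(\beta\Lambda)$, where

$$\phi_A(x)=\tfrac\beta2\langle\Lambda,xx^\top-I\rangle,\qquad\omega(\Gamma)=\tfrac12\big(\log\det(I-\Gamma)+\operatorname{tr}\Gamma\big).$$

**Property 3.** *For each fixed $A$, the following bounds hold under $\gamma$:*

$$\|\phi_A\|_p+\|q_A-1\|_p\le Cp\sqrt\rho,\qquad\|q_A-1\|_2\le C\sqrt\rho,\qquad\|q_A-1-\phi_A\|_2\le C\rho.$$

*Proof.* We have $|\omega(\beta\Lambda)|\le C\rho$ and $p^2\rho=o(1)$. Theorem III(c) gives $\|\log q_A\|_\nu\le C\nu\sqrt\rho$, the same bound for $\phi_A$, and $\|e^{|\log q_A|}\|_{2p}\le C$. Now use $|e^z-1|\le|z|e^{|z|}$, $|e^z-1-z|\le z^2e^{|z|}$ and Hölder's inequality. ∎

**Property 4 (truncation).** *There is a smooth positive density $\widetilde\varphi$, with respect to $\gamma$ on $\mathbb R^{J^N}$, such that*

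$$\|\widetilde\varphi-\varphi\|_2+\big\||\nabla(\widetilde\varphi-\varphi)|\big\|_2\le\eta,\qquad\sup_y\|\nabla^2\widetilde\varphi(y)\|\le\beta d^{1/20}.$$

*Proof.* Cauchy–Schwarz gives $\|\nabla^2\varphi(y)\|\le C\beta e^{\sigma^2\beta|y|^2}$. Also $\nabla\varphi(0)=0$ and $|\varphi(0)-1|\le C\beta$. Thus $\varphi-1$ and its first two derivatives are bounded by $C\beta(1+|y|^2)e^{\sigma^2\beta|y|^2}$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$ and bounded first two derivatives, equal to $1$ for $|y|\le y_0$ and to $0$ for $|y|\ge y_0+1$. Set

$$\widetilde\varphi=1+\chi(\varphi-1)-\mathbb E_\gamma[\chi(\varphi-1)].$$

If $\sigma^2\beta_0\le1/8$, Gaussian tails give the first bound for $y_0=C_1\sqrt{\log d}$, with $C_1$ independent of $\beta_0$. Positivity follows from $\varphi\ge1/2$. Decreasing $\beta_0$ in terms of $C_1$ gives the second bound. ∎

Write $\ell_A(x)=\widetilde\varphi(V^\top x)$ and $\psi_A=\ell_A-1-\phi_A$. Let $p'=p/(p-1)$.

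**Property 5.** *There are $v=Cp^{2N}\lambda$ and $b=Cp^N\beta d^{1/20-N}$ such that the following holds. Whenever $\|w\|_{L^{p'}(\pi)}\le2$, the function $f_w(x)=\mathbb E_\pi[w\,\psi_A(x)]$ satisfies*

$$\mathbb E_\gamma e^{tf_w}\le e^{2vt^2}\qquad\text{for }|t|\le1/(4b).$$

*Proof.* The function $f_w$ is centered. We bound its Hessian and its gradient.

For a unit vector $z$, Properties 2 and 4 give

$$|z^\top\nabla^2\psi_A(x)z|\le\beta d^{1/20}|P_{[N]}z|^2+C\beta\sum_{|S|\le k}d^{-(N-|S|)}|(P_S\otimes I)z|^2.$$

Hölder's inequality and Property 1 then give $\|\nabla^2f_w\|\le b$ everywhere.

For the gradient, let $h_A$ be the sum of the terms with $j\ge4$ in (A.3). Then

$$\psi_A=\tfrac\beta2\langle P_{[N]}-\Lambda,xx^\top-I\rangle+h_A+(\widetilde\varphi-\varphi)(V^\top x).$$

We average each term against $w$ and bound the squared $L^2(\gamma)$ norm of its gradient.

The first term gives $\beta^2\|\mathbb E_\pi[w(P_{[N]}-\Lambda)]\|_F^2$. By (C.2) and duality, this is at most $Cp^{2N}\lambda$.

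For the second term, let $g'$ be an independent copy of $g$. Hermite orthogonality gives

$$|\mathbb E_\gamma\langle\nabla h_A,\nabla h_{A'}\rangle|=\Big|\sum_{j\ge4}\frac{j\beta^j}{j!}\mathbb E\langle Vg,V'g'\rangle^j\Big|\le C\beta^4\|V^\top V'\|^4.$$

By Property 1, the right side has $L^p(\pi\otimes\pi)$ norm at most $Cp^{2N}\beta^4d^{-2N}$. This is at most $Cp^{2N}\lambda$ because $k+1\le N$. Hölder's inequality against $w\otimes w$ gives the required bound.

The third term gives at most $4\eta^2\le4\lambda$.

Hence $\mathbb E_\gamma|\nabla f_w|^2\le v$. Since $|\nabla f_w|$ is $b$-Lipschitz, parts (a) and (b) of Theorem III finish the proof. ∎

## Appendix D. Block-wise comparison

Let $m_0=\lfloor p^{-4}/\rho\rfloor$, which is large by (B.1). Fix a regular $\pi$, a starting state, and a block of $m\le\min(m_0,T)$ consecutive updates, renumbered $1,\dots,m$.

In this appendix, unmarked probabilities and norms refer to the product law: $A\sim\pi$, and $x_1,\dots,x_m$ are independent with law $\gamma$, independently of $A$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid A,M_i]$. The learner sees the past only through its state. Therefore, if $X$ is a function of $(A,x_1,\dots,x_j)$,

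$$\mathbb E_i\mathbb E_jX=\mathbb E_iX\qquad(i\ge j). \tag{D.1}$$

Define

$$Z_i^*=\mathbb E_i\prod_{j\le i}\ell_A(x_j),\qquad Y_i=\mathbb E_i\prod_{j\le i}q_A(x_j).$$

These are the densities of $(A,M_i)$ when the samples have densities $\ell_A$ and $q_A$, respectively. Let $\mathbb Q_\pi$ be the joint law in the second case.

**Proposition 4.** *The ratio $\zeta=Z_m^*/Y_m$ can be written as $\zeta=1+\xi+\xi'$, with*

$$\mathbb E_{\mathbb Q_\pi}\xi^2\le C\big(p^2mvs+p^2b^2s^2+m\rho^2+\eta^2\big),\qquad\mathbb E_{\mathbb Q_\pi}|\xi'|\le C\eta.$$

*Proof.* Conditioning on $(A,M_{i-1},x_i)$ gives $Z_i^*=\mathbb E_i[Z_{i-1}^*\ell_A(x_i)]$, and likewise for $Y_i$. We use a version of $Z^*$ from which large values are removed:

$$Z_0=1,\qquad\widetilde Z_i=\mathbb E_i[Z_{i-1}\ell_A(x_i)],\qquad R_i=\widetilde Z_i\mathbf 1\{\widetilde Z_i>2\},\qquad Z_i=\widetilde Z_i-R_i.$$

Then $0\le Z_i\le\min(2,Z_i^*)$. Unrolling the recursions with (D.1) gives

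$$Z_i=1+\Psi_i+\Phi_i-\mathbb E_i\sum_{j\le i}R_j,\qquad Y_i=1+\mathbb E_i\sum_{j\le i}Y_{j-1}(q_A(x_j)-1), \tag{D.2}$$

where

$$\Psi_i=\mathbb E_i\sum_{j\le i}Z_{j-1}\psi_A(x_j),\qquad\Phi_i=\mathbb E_i\sum_{j\le i}Z_{j-1}\phi_A(x_j).$$

*First step: the memory bound controls $\Psi_i$.* Fix a state $\mu$ of positive probability and put $H(\mu)=-\log\mathbb P(M_i=\mu)$. By duality, there is a function $w$ with $\|w\|_{L^{p'}(\pi)}=1$ such that

$$\|\Psi_i(\cdot,\mu)\|_{L^p(\pi)}=\mathbb E[\Sigma\mid M_i=\mu],\qquad\Sigma=\sum_{j\le i}f_{wZ_{j-1}(\cdot,M_{j-1})}(x_j).$$

For this fixed $\mu$, the function $w$ is deterministic. The weight $wZ_{j-1}(\cdot,M_{j-1})$ is determined before $x_j$ is drawn and has norm at most $2$. Applying Property 5 successively gives $\mathbb Ee^{t\Sigma}\le e^{2mvt^2}$ for $0<t\le1/(4b)$. By Jensen's inequality,

$$t\,\mathbb E[\Sigma\mid M_i=\mu]\le2mvt^2+H(\mu).$$

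Optimizing over $t$ gives

$$\|\Psi_i(\cdot,\mu)\|_{L^p(\pi)}\le C\big(\sqrt{mvH(\mu)}+bH(\mu)\big).$$

There are at most $2^s$ states, so $\mathbb P(H(M_i)>s\log2+h)\le e^{-h}$. Hence $\|H(M_i)\|_p\le C(s+p)$, and

$$\|\Psi_i\|_p\le\theta:=Cp\big(\sqrt{mvs}+bs\big). \tag{D.3}$$

By (B.1) and $\beta s\le d^{N-2/3}$, we have $\theta=o(1)$.

*Second step: little mass is removed.* The sum defining $\Phi_i$ is a martingale for the filtration generated by $A$ and the samples. Theorem II and Property 3 give

$$\|\Phi_i\|_p\le Cp^{3/2}\sqrt{m\rho}\le Cp^{-1/2}.$$

Thus $\Delta_i=\Psi_i+\Phi_i$ has $\|\Delta_i\|_p\le1/e$. By (D.2), $\widetilde Z_i\le1+\Delta_i$. On the event $\widetilde Z_i>2$ we therefore have $\Delta_i>1$, so $R_i\le2|\Delta_i|^{p/2}$. It follows that

$$\sum_{i\le m}\|R_i\|_2\le2me^{-p/2}\le2\eta. \tag{D.4}$$

The same martingale bound applied to $Y_i$ gives $\max_i\|Y_i-1\|_p\le Cp^{-1/2}\max_i\|Y_i\|_p$. These norms are finite, so $\|Y_m-1\|_p\le1/(2e)$. Consequently,

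$$\mathbb P(Y_m<1/2)\le e^{-p}. \tag{D.5}$$

*Third step: comparison of $Z$ and $Y$.* Put $r_A=q_A-1-\phi_A$, which is centered under $\gamma$. Subtracting the identities in (D.2) gives

$$Z_i-Y_i=\Psi_i+\mathbb E_i\sum_{j\le i}\Big[(Z_{j-1}-Y_{j-1})(q_A(x_j)-1)-Z_{j-1}r_A(x_j)-R_j\Big].$$

Let $\delta=\max_i\|Z_i-Y_i\|_2$. Orthogonality of martingale differences, Property 3, (D.3) and (D.4) give

$$\delta\le\theta+C\sqrt{m\rho}\,\delta+C\sqrt m\,\rho+2\eta.$$

Since $m\rho\le p^{-4}$, we obtain $\delta\le C(\theta+\sqrt m\,\rho+\eta)$.

Set $\xi=(Z_m/Y_m-1)\mathbf 1\{Y_m\ge1/2\}$ and $\xi'=\zeta-1-\xi$. Under $\mathbb Q_\pi$, the pair $(A,M_m)$ has density $Y_m$. Hence $\mathbb E_{\mathbb Q_\pi}\xi^2\le2\delta^2$ and

$$\mathbb E_{\mathbb Q_\pi}|\xi'|\le\mathbb E(Z_m^*-Z_m)+2\,\mathbb P(Y_m<1/2).$$

The first term on the right equals $\sum_i\mathbb ER_i$. By (D.4) and (D.5), the right side is at most $C\eta$. ∎

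## Appendix E. Global comparison: proof of Theorem 1

Split the $T$ samples into $L$ consecutive blocks of length $m_0$, the last possibly shorter. By (B.1), $L\le2p^4T\rho+1\le d$.

Define the law $\mathbb Q$ of the auxiliary stream as follows. First draw $(O_1,\dots,O_N)$ from Haar measure. Then, for $l=1,\dots,L$:

1. Let $\pi_l$ be the posterior under $\mathbb Q$ given all samples of the earlier blocks.
2. If $\pi_l$ is regular, take the function $\Lambda$ of Property 2 for $\pi_l$. Otherwise take $\Lambda=0$.
3. Given $A$ and the past, draw the samples of block $l$ independently with density $q_A$.

Let $\pi_{L+1}$ be the final posterior.

### E.1. The posterior stays regular

**Proposition 5.** *With $\mathbb Q$-probability at least $1-e^{-d}$, all of $\pi_1,\dots,\pi_{L+1}$ are regular.*

*Proof.* Write $\Lambda_j=\sum_{|S|\le k}P_S\otimes K_{j,S}$ for the function used at time $j$. The matrices $K_{j,S}$ depend only on earlier samples, and they always satisfy $\beta\|K_{j,S}\|_F\le C\sqrt\rho$. By Bayes' rule, the log-density of the posterior at time $i$ is

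$$U_i=\text{const}+\sum_{|S|\le k}\Xi_{i,S}(P_S)+\sum_{j\le i}\omega(\beta\Lambda_j),$$

where $\Xi_{i,S}$ is the linear form

$$\Xi_{i,S}(B)=\frac\beta2\sum_{j\le i}\langle B\otimes K_{j,S},\,x_jx_j^\top-I\rangle.$$

Along a unit-speed geodesic, $\dot P_n=[\Omega_n,P_n]$ and $\ddot P_n=[\Omega_n,[\Omega_n,P_n]]$ for skew-symmetric matrices with $\|\Omega_n\|\le1$. Thus $P_n$, $\dot P_n$ and $\ddot P_n$ have nuclear norm at most $4J$.

In particular, $\Gamma=\beta\Lambda_j$ and its first two derivatives have Frobenius norm at most $C\sqrt\rho$. The second derivative of $\omega(\Gamma)$ is

$$-\tfrac12\operatorname{tr}\big[((I-\Gamma)^{-1}\dot\Gamma)^2\big]-\tfrac12\operatorname{tr}\big[(I-\Gamma)^{-1}\Gamma\ddot\Gamma\big]=O(\rho).$$

These terms contribute at most $CT\rho=o(d)$ in total.

By the nuclear norm bounds, the second derivative of $\Xi_{i,S}(P_S)$ is at most $C\sup_B|\Xi_{i,S}(B)|$. The supremum is over $B=\bigotimes_{n\in S}u_nu_n'^\top$ with unit vectors $u_n,u_n'$.

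Fix such a $B$. Given $A$ and the past, $x_j$ is centered Gaussian, with covariance within $C\sqrt\rho$ of $I$ in Frobenius norm. The $j$th increment of $\Xi_{i,S}(B)$ therefore has conditional mean $O(\rho)$. By Theorem III(c), its conditional moment generating function at $\pm\log d$ is at most $\exp(C\rho\log^2d)$. The maximal inequality for nonnegative supermartingales and (B.1) give

$$\mathbb Q\Big(\max_{i\le T}|\Xi_{i,S}(B)|>\frac d{\sqrt{\log d}}\Big)\le2\exp\big(-d\sqrt{\log d}+Cd\big).$$

Take a $1/(4N)$-net for each of the unit vectors. The product net has size $e^{Cd}$, and by multilinearity the supremum is at most twice the maximum on the net. A union bound over the net and over $S$ shows that, with probability at least $1-e^{-d}$, all second derivatives of all $U_i$ are $o(d)$. ∎

### E.2. Return to the true stream

Run the learner on the auxiliary stream. Let $\mathcal F_l$ be generated by the factors and the first $l$ blocks. Let $\zeta_l=Z^*/Y$ be the ratio of Appendix D for block $l$, computed from that block's starting state and function $\Lambda$. This ratio is defined even if $\pi_l$ is not regular, and $\mathbb E_{\mathbb Q}[\zeta_l\mid\mathcal F_{l-1}]=1$.

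Define a probability measure $\mathbb H$ by

$$\frac{d\mathbb H}{d\mathbb Q}=\prod_{l\le L}\zeta_l.$$

Under $\mathbb H$, the dictionary is uniform. Given $\mathcal F_{l-1}$, the state at the end of block $l$ has exactly the law produced by independent samples of density $\ell_A$. By Property 4, the law of $(A,M_T)$ under $\mathbb H$ is therefore within $T\eta$ of its true law in total variation.

It remains to compare $\mathbb H$ and $\mathbb Q$. Put $\zeta_l'=\zeta_l$ if $\pi_l$ is regular and $\zeta_l'=1$ otherwise. Conditionally on the earlier samples, a block with regular $\pi_l$ has law $\mathbb Q_{\pi_l}$. Proposition 4 thus gives $\zeta_l'=1+\xi_l+\xi_l'$, with $\sum_l\mathbb E_{\mathbb Q}|\xi_l'|\le Cd\eta$ and

$$\sum_l\mathbb E_{\mathbb Q}\xi_l^2\le C\big(p^2Tvs+dp^2b^2s^2+T\rho^2+d\eta^2\big)\le\frac C{\log^2d}.$$

The first and third terms are bounded using (B.1). The second is at most $Cp^{2N+2}d^{1+1/10-4/3}$, because $\beta s\le d^{N-2/3}$.

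Let $D_l=\prod_{j\le l}\zeta_j'$, with $D_0=1$. Let $\tau$ be the first $l$ with $D_l>2$, or $L$ if there is none. Then

$$D_\tau-1=\sum_{l\le\tau}D_{l-1}(\zeta_l'-1),$$

and the coefficients $D_{l-1}\mathbf 1\{l\le\tau\}$ are predictable and at most $2$. Since $\zeta_l'-1$ is conditionally centered, we may center $\xi_l$ and $\xi_l'$ separately given $\mathcal F_{l-1}$. Bounding the first resulting sum in $L^2$ and the second in $L^1$ gives

$$\mathbb E_{\mathbb Q}|D_\tau-1|\le2\Big(\sum_l\mathbb E_{\mathbb Q}\xi_l^2\Big)^{1/2}+4\sum_l\mathbb E_{\mathbb Q}|\xi_l'|\le\frac C{\log d}.$$

If $\tau<L$, then $|D_\tau-1|>1$. Hence $(1-D_L)_+\le|D_\tau-1|$ in all cases. Moreover, $D_L=d\mathbb H/d\mathbb Q$ when all the posteriors are regular. Proposition 5 now gives

$$\operatorname{TV}(\mathbb H,\mathbb Q)=\mathbb E_{\mathbb Q}\Big(1-\frac{d\mathbb H}{d\mathbb Q}\Big)_+\le\frac C{\log d}+e^{-d}.$$

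Finally, under $\mathbb Q$, condition on all the samples. The output vectors are then fixed and the dictionary has law $\pi_{L+1}$. If this law is regular, Property 1 and Markov's inequality show that $|P_nu|>C\sqrt{p/d}$ has probability at most $e^{-p}$, for each mode $n$ and output vector $u$. A union bound over at most $Nd^N$ pairs, together with Proposition 5, proves the conclusion of Theorem 1 under $\mathbb Q$. The two total variation bounds transfer it to the true stream. ∎

## Miscellaneous results used for the analysis

**Theorem I** ([22, 23]). Let a probability measure have smooth density proportional to $e^U$ on a compact connected Riemannian manifold without boundary. If $\mathrm{Ric}-\nabla^2U\succeq\kappa>0$, then for smooth $f$ and $\nu\ge2$,

$$\|f-\mathbb Ef\|_\nu\le C\sqrt{\nu/\kappa}\,\big\||\nabla f|\big\|_\nu,$$

with an absolute constant $C$. For the Frobenius metric, $SO(d)$ and its powers have Ricci curvature $(d-2)/4$ [24, Appendix F].

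**Theorem II** ([25]). Martingale differences $X_j$ satisfy $\|\sum_jX_j\|_\nu^2\le(\nu-1)\sum_j\|X_j\|_\nu^2$ for $\nu\ge2$.

**Theorem III.** The following hold under standard Gaussian measure.

(a) (Maurey–Pisier [26].) For smooth integrable $f$, we have $\mathbb Ee^{t(f-\mathbb Ef)}\le\mathbb E\exp(\tfrac54t^2|\nabla f|^2)$.

(b) ([27].) If $F$ is $b$-Lipschitz and $0\le t<1/(2b^2)$, then $\mathbb Ee^{tF^2}\le\exp\big(t\,\mathbb EF^2/(1-2tb^2)\big)$.

(c) For symmetric $B$, the variable $X=\langle B,xx^\top-I\rangle$ satisfies $\mathbb Ee^{tX}\le e^{2t^2\|B\|_F^2}$ for $|t|\le1/(4\|B\|_F)$. Hence $\|X\|_\nu\le C\nu\|B\|_F$. Both bounds follow by diagonalizing $B$.
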